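\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\parens}[1]{\left( #1 \right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\alg}[1]{{\small\sffamily #1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Fact]{fact}

\title{Non-Euclidean Broximal Point Method:\\ A Proof from One Convex Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
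The Non-Euclidean Broximal Point Method (\alg{BPM}) moves from each iterate to a minimizer of the objective over a norm ball around it. \citet{GR25} showed that, for convex objectives and any norm, the method takes full-length steps until a solution is within reach, contracts the optimality gap, and never increases the dual norm of the gradient. Their proof passes through a constraint qualification, a subdifferential optimality condition and the normal cone of the ball. In this note, we prove the same theorem, with the same hypotheses and constants, using none of these tools. Comparing the new iterate with one convex combination of two points gives a single inequality, and the theorem comes from three substitutions into it. The argument also extends to nonsmooth functions on geodesic metric spaces.
\end{abstract}

\section{Introduction}

Minimization over a norm ball is a basic step in many optimization algorithms. Trust region methods apply it to a local model of the objective. The deep learning optimizers \alg{Muon} \citep{Muon} and \alg{Scion} \citep{Scion} apply it to a linear model, with a norm adapted to the layers of the network.

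The Broximal Point Method (\alg{BPM}) is the idealized scheme that applies this step to the objective itself. It was analyzed for Euclidean balls by \citet{Carmon20} and \citet{GLRR25}. The main theorem of \citet[Theorem~3]{GR25} shows that the guarantees on step lengths, function values and gradients hold for every norm.

That theorem is elementary to state, but its proof rests on duality. It first produces a subgradient whose negative is normal to the ball, and then estimates the size of this subgradient from above and below. The subgradient cancels from the bound on function values, which suggests a question:
\begin{center}
\emph{Can the whole theorem be proved without optimality conditions for the ball subproblem?}
\end{center}
We show that it can. The proof consists of one short lemma and three applications of it, and it takes about a page.

\subsection{Outline}

Section~\ref{sec:foundations} fixes the setting and recalls the existing proof. Section~\ref{sec:beyond} explains the inequality that replaces it, states the theorem, and compares the arguments. Section~\ref{sec:related} credits the ideas we build on, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}.

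\section{Conceptual Foundations}\label{sec:foundations}

Let $\cS$ be a finite-dimensional real inner product space. Let $\norm{\cdot}$ be any norm on $\cS$, with dual norm $\norm{g}_\star := \sup_{\norm{v}\le 1}\inp{g}{v}$ and closed balls $\cB(x,t) := \{z\in\cS : \norm{z-x}\le t\}$. The problem is
\[
    \min_{x\in\cS} f(x),
\]
for a proper, closed and convex $f:\cS\to\R\cup\{+\infty\}$. We write $\dom f$ for the set where $f$ is finite, $\cX_\star$ for the set of minimizers, and $f_\star$ for the minimum value. Given $x_0\in\dom f$ and radii $t_k>0$, Non-Euclidean \alg{BPM} selects any
\begin{equation}\label{eq:bpm}
    x_{k+1}\in\argmin_{z\in\cB(x_k,t_k)} f(z).
\end{equation}

\subsection{From Normal Cones to Segments}\label{sec:old}

The proof of \citet[Appendices~A and~B]{GR25} has five stages.
\begin{enumerate}
    \item A nonoptimal iterate $x_{k+1}$ is shown to lie on the boundary of the ball.
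    \item The relative interiors of the ball and of $\dom f$ are shown to intersect.
    \item Two results of \citet[Propositions~6.19 and~27.8]{BC11} then give a vector $g$ in the normal cone of the ball at $x_{k+1}$ with $-g\in\partial f(x_{k+1})$.
    \item The normal cone is computed, which gives $\inp{g}{x_{k+1}-x_k}=t_k\norm{g}_\star$.
    \item Subgradient inequalities turn this identity into the convergence bounds.
\end{enumerate}

A more direct technique is known for function values. \citet[Appendix~A]{Carmon20} compare $x_{k+1}$ with the point where the segment from $x_k$ to $x_\star\in\cX_\star$ leaves the ball. When $x_{k+1}\notin\cX_\star$, this yields
\begin{equation}\label{eq:segment}
    f(x_{k+1})-f_\star\le\parens{1-\frac{t_k}{\norm{x_k-x_\star}}}\parens{f(x_k)-f_\star}.
\end{equation}
\citet[Appendix~B]{GR25} record \eqref{eq:segment} for general norms as a companion to their main theorem. We do not use \eqref{eq:segment}, but its proof is our starting point.

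\section{Beyond Optimality Conditions}\label{sec:beyond}

With its ends fixed at $x_k$ and $x_\star$, the segment controls only the optimality gap. Once both ends are allowed to move, it also controls the step length and the gradient.

\subsection{Generalizing the Segment: One Inequality}

Let $u$ minimize $f$ over $\cB(x,t)$, and take $w,y\in\dom f$ with $w$ in the ball. The point $w$ is inside the ball by the margin $r=t-\norm{w-x}$. The point $y$ is outside it by at most $s=\norm{y-u}$. If we average $w$ and $y$ with weights proportional to $s$ and $r$, the margin cancels the excess. The average is therefore feasible, and its value is at least $f(u)$. By convexity,
\begin{equation}\label{eq:key}
    \boxed{\;\parens{t-\norm{w-x}}\parens{f(u)-f(y)}\;\le\;\norm{y-u}\parens{f(w)-f(u)}.\;}
\end{equation}
This is Lemma~\ref{lem:key}. We use it for three choices of $w$ and $y$.
\begin{center}
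\begin{tabular}{llll}
\toprule
$w$ & $y$ & Resulting inequality & Controls \\
\midrule
$u$ & $x_\star$ & $(t-\norm{u-x})(f(u)-f_\star)\le 0$ & step length \\
$x$ & $x_\star$ & $t\,(f(u)-f_\star)\le\norm{u-x_\star}(f(x)-f(u))$ & optimality gap \\
$x$ & $y\to u$ & $t\norm{\nabla f(u)}_\star\le f(x)-f(u)$ & gradient \\
\bottomrule
\end{tabular}
\end{center}

\subsection{Theoretical Guarantees}

The three rows lead to parts (ii), (iii) and (iv) below. Part (i) is immediate from \eqref{eq:bpm}.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
\textup{\citep[Theorem~3]{GR25}}
Let $f:\cS\to\R\cup\{+\infty\}$ be proper, closed and convex, with $\cX_\star\neq\emptyset$. For any $x_0\in\dom f$ and any positive radii, the iterates \eqref{eq:bpm} have the following properties for all $k\ge0$.
\begin{enumerate}[label=(\roman*)]
    \item If $\cB(x_k,t_k)$ meets $\cX_\star$, then $x_{k+1}\in\cX_\star$.
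    \item If $\cB(x_k,t_k)$ does not meet $\cX_\star$, then $\norm{x_{k+1}-x_k}=t_k$.
    \item For every $x_\star\in\cX_\star$,
    \[
        f(x_{k+1})-f_\star\le\parens{1+\frac{t_k}{\norm{x_{k+1}-x_\star}}}^{-1}\parens{f(x_k)-f_\star},
    \]
    where the contraction factor is read as $0$ if $x_{k+1}=x_\star$.
    \item For differentiable $f$, we have $\norm{\nabla f(x_{k+1})}_\star\le\norm{\nabla f(x_k)}_\star$ and, for every $K\ge1$,
    \[
        \sum_{k=0}^{K-1}\frac{t_k}{\sum_{j=0}^{K-1}t_j}\norm{\nabla f(x_{k+1})}_\star\le\frac{f(x_0)-f_\star}{\sum_{j=0}^{K-1}t_j}.
    \]
\end{enumerate}
\end{restatable}

\subsection{Why the Proof Is Simpler}

Inequality \eqref{eq:key} takes the place of stages 1--4 in Section~\ref{sec:old}, and its proof uses only the triangle inequality and the definition of convexity. We never need a subgradient of a nonsmooth function to exist, so no separation theorem enters, either directly or through a citation. The only other ingredients are the Weierstrass theorem, which makes the iterates well defined, and the tangent inequality for differentiable convex functions. The original proof uses both as well.

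The original proof could also be shortened piece by piece. The bound \eqref{eq:segment} implies (iii), because $\norm{x_k-x_\star}\le t_k+\norm{x_{k+1}-x_\star}$. For (iv), the smooth form of the optimality condition is enough. This still leaves three separate arguments: a boundary argument, a segment argument, and an optimality condition. Here one feasible point does the work of all three. Moreover, our proofs of (iii) and (iv) do not depend on (ii), and do not distinguish between optimal and nonoptimal $x_{k+1}$.

Since nothing is dualized, the argument applies even where there is no dual space. Appendix~\ref{app:metric} carries it over to metric spaces and removes differentiability from (iv). That extension is not needed for Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}

\paragraph{Ball Oracles.}
The closest earlier argument is the segment comparison of \citet{Carmon20}, in the general-norm form \eqref{eq:segment} given by \citet{GR25}. It is also used by \citet[Theorem~3.1]{RL26}, who note that it improves the original Euclidean rate. To handle inexact steps, \citet[Theorem~4.2]{AMR26} start the segment at a point other than the center of the ball. In each of these results the segment points at a global minimizer, and the conclusion is a bound on the optimality gap.

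\paragraph{Broximal Methods.}
The Euclidean case of Theorem~\ref{thm:main} is part of \citet[Theorem~8.1]{GLRR25}. \citet{RL26} give a sharper Euclidean theory, including nonsmooth versions of (iv). Their stationarity bounds are built on a subgradient parallel to the step. \citet{BFPYZ26} treat Hadamard manifolds by means of relative interiors and KKT conditions. We know of no earlier proof of all of Theorem~\ref{thm:main} that avoids optimality conditions.

\paragraph{Slater Points and Exact Penalties.}
Restoring feasibility by averaging with a strictly feasible point is a classical device in the theory of exact penalties and error bounds \citep{Zangwill67,Robinson75}. Lemma~\ref{lem:key} is this device for a single ball constraint. Its case $w=u$ is the familiar fact that a local minimizer of a convex function is global, which also underlies the existing proofs of (ii). Our contribution is the observation that this one comparison suffices for the whole theorem.

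\paragraph{Slopes in Metric Spaces.}
Measuring a gradient by difference quotients, and bounding these by minimality and the triangle inequality, is standard for proximal steps in metric spaces \citep[Section~3.1]{AGS08}. Our treatment of (iv) follows that idea, and Appendix~\ref{app:metric} uses the global slope from the same book. Ball-constrained steps in metric spaces, and their relation to slopes, are studied by \citet{WRB24} in connection with continuous-time flows.

\section{Conclusion}\label{sec:conclusion}

The main theorem on Non-Euclidean \alg{BPM} comes down to the feasibility of one convex combination. This also explains why it holds for every norm: the triangle inequality is all that feasibility requires. The decrease of the distance to a minimizer is different in kind. Its known proof expands a squared Euclidean norm, and the property fails for general norms \citep[Figure~1]{GR25}.

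\begin{thebibliography}{99}

\bibitem[Abdikarimova et~al.(2026)]{AMR26}
A.~Abdikarimova, A.~Mahran, and P.~Richt\'arik.
Convergence guarantees for the Broximal Point Method under perturbations.
arXiv:2611.01933, 2026.

\bibitem[Ambrosio et~al.(2008)]{AGS08}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, second edition, 2008.

\bibitem[Babu et~al.(2026)]{BFPYZ26}
F.~Babu, O.~P. Ferreira, L.~F. Prudente, J.-C. Yao, and X.~Zhao.
Ball-proximal point method on a Hadamard manifolds.
arXiv:2605.03815, 2026.

\bibitem[Bauschke and Combettes(2011)]{BC11}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, 2011.

\bibitem[Carmon et~al.(2020)]{Carmon20}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian.
Acceleration with a ball optimization oracle.
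arXiv:2003.08078, 2020.

\bibitem[Gruntkowska and Richt\'arik(2025)]{GR25}
K.~Gruntkowska and P.~Richt\'arik.
Non-Euclidean Broximal Point Method: A blueprint for geometry-aware optimization.
arXiv:2510.00823, 2025.

\bibitem[Gruntkowska et~al.(2025)]{GLRR25}
K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik.
The Ball-Proximal (=``Broximal'') Point Method: A new algorithm, convergence theory, and applications.
arXiv:2502.02002, 2025.

\bibitem[Jordan et~al.(2024)]{Muon}
K.~Jordan, Y.~Jin, V.~Boza, J.~You, F.~Cesista, L.~Newhouse, and J.~Bernstein.
Muon: An optimizer for hidden layers in neural networks.
Blog post, 2024.

\bibitem[Pethick et~al.(2025)]{Scion}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs.
arXiv:2502.07529, 2025.

\bibitem[Richt\'arik and Li(2026)]{RL26}
P.~Richt\'arik and H.~Li.
A sharper theory of ball-proximal optimization: Convergence and radius selection.
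arXiv:2609.35147, 2026.

\bibitem[Robinson(1975)]{Robinson75}
S.~M. Robinson.
An application of error bounds for convex programming in a linear space.
\emph{SIAM Journal on Control}, 13(2):271--273, 1975.

\bibitem[Weigand et~al.(2024)]{WRB24}
L.~Weigand, T.~Roith, and M.~Burger.
Adversarial flows: A gradient flow characterization of adversarial attacks.
arXiv:2406.05376, 2024.

\bibitem[Zangwill(1967)]{Zangwill67}
W.~I. Zangwill.
Non-linear programming via penalty functions.
\emph{Management Science}, 13(5):344--358, 1967.

\end{thebibliography}

\newpage
\appendix
\section*{APPENDIX}

\section{Useful Facts and a Lemma}\label{app:lemmas}

Throughout this section, $f:\cS\to\R\cup\{+\infty\}$ is proper, closed and convex. We recall two textbook facts and then prove \eqref{eq:key}.

\begin{fact}\label{fact:exist}
The iterates \eqref{eq:bpm} exist and satisfy $f(x_{k+1})\le f(x_k)<+\infty$.
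\end{fact}
Indeed, a lower semicontinuous function attains its minimum on a compact ball, each ball contains its center, and $f(x_0)<+\infty$.

\begin{fact}\label{fact:tangent}
If $f$ is differentiable at $x$, then $f(x)-f(u)\le\inp{\nabla f(x)}{x-u}$ for all $u\in\dom f$.
\end{fact}
To see this, divide $f(x+\lambda(u-x))-f(x)\le\lambda(f(u)-f(x))$ by $\lambda$ and let $\lambda\downarrow0$.

\begin{lemma}\label{lem:key}
Let $x\in\dom f$ and $t>0$, and let $u$ minimize $f$ over $\cB(x,t)$. Then, for all $w,y\in\dom f$ with $w\in\cB(x,t)$,
\[
    \parens{t-\norm{w-x}}\parens{f(u)-f(y)}\le\norm{y-u}\parens{f(w)-f(u)}.
\]
\end{lemma}

\begin{proof}
Both sides vanish if $y=u$. Otherwise, put $r:=t-\norm{w-x}\ge0$, $s:=\norm{y-u}>0$ and $z:=(sw+ry)/(s+r)$. Since $\norm{y-x}\le\norm{u-x}+\norm{y-u}\le t+s$,
\[
    \norm{z-x}\le\frac{s(t-r)+r(t+s)}{s+r}=t.
\]
Minimality of $u$ and convexity of $f$ now give
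\[
    (s+r)f(u)\le(s+r)f(z)\le sf(w)+rf(y),
\]
that is, $r(f(u)-f(y))\le s(f(w)-f(u))$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:proof}

\MainTheorem*

\begin{proof}
Fix $k\ge0$ and $x_\star\in\cX_\star$, and write $x=x_k$, $u=x_{k+1}$, $t=t_k$. By Fact~\ref{fact:exist}, $f(u)\le f(x)<+\infty$.
\begin{enumerate}[label=(\roman*)]
    \item The ball contains a point with value $f_\star$, so $f(u)\le f_\star$.

    \item Lemma~\ref{lem:key} with $(w,y)=(u,x_\star)$ gives $(t-\norm{u-x})(f(u)-f_\star)\le0$. Since $u$ is in the ball, $f(u)>f_\star$ and $\norm{u-x}\le t$. Hence $\norm{u-x}=t$.

    \item Let $s=\norm{u-x_\star}$. Lemma~\ref{lem:key} with $(w,y)=(x,x_\star)$ gives $t(f(u)-f_\star)\le s(f(x)-f(u))$. Add $s(f(u)-f_\star)$ to both sides and divide by $s+t$ to obtain the claim:
    \[
        f(u)-f_\star\le\frac{s}{s+t}\parens{f(x)-f_\star}.
    \]

    \item Let $\norm{v}\le1$. For small $\varepsilon>0$, Lemma~\ref{lem:key} with $(w,y)=(x,u-\varepsilon v)$ gives
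    \[
        t\,\frac{f(u)-f(u-\varepsilon v)}{\varepsilon}\le f(x)-f(u).
    \]
    The left side tends to $t\inp{\nabla f(u)}{v}$ as $\varepsilon\downarrow0$. Taking the supremum over $v$, and then using Fact~\ref{fact:tangent} and $\norm{x-u}\le t$, we get
    \begin{equation}\label{eq:sandwich}
        t\norm{\nabla f(u)}_\star\le f(x)-f(u)\le\inp{\nabla f(x)}{x-u}\le t\norm{\nabla f(x)}_\star.
    \end{equation}
    This proves the monotonicity. Summing the first inequality of \eqref{eq:sandwich} over the iterations gives
    \[
        \sum_{k=0}^{K-1}t_k\norm{\nabla f(x_{k+1})}_\star\le f(x_0)-f(x_K)\le f(x_0)-f_\star,
    \]
    and it remains to divide by $\sum_{j=0}^{K-1}t_j$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Convergence in Metric Spaces without Differentiability}\label{app:metric}

Let $(M,d)$ be a metric space and let $f:M\to\R\cup\{+\infty\}$ be proper. In place of convexity, assume that for all $w,y\in\dom f$ and $\lambda\in[0,1]$ there is a point $z\in M$ with
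\begin{equation}\label{eq:mconv}
    d(w,z)\le\lambda\,d(w,y)
    \qquad\text{and}\qquad
    f(z)\le(1-\lambda)f(w)+\lambda f(y).
\end{equation}
This holds for convex functions on normed spaces of any dimension. It also holds for geodesically convex functions on geodesic spaces, with no curvature assumption.

The \emph{global slope} $\sigma(p)$ at $p\in\dom f$ is the least $L\in[0,+\infty]$ such that $f(p)-f(y)\le L\,d(p,y)$ for all $y\in\dom f\setminus\{p\}$.

\begin{theorem}\label{thm:metric}
Suppose that $f$ satisfies \eqref{eq:mconv} and has a minimizer. Let $x_0\in\dom f$, and suppose that each $x_{k+1}$ minimizes $f$ over the closed ball of radius $t_k>0$ around $x_k$. Then parts (i)--(iii) of Theorem~\ref{thm:main} hold with distances measured by $d$. Part (iv) holds without differentiability, with $\sigma(\cdot)$ in place of $\norm{\nabla f(\cdot)}_\star$.
\end{theorem}

\begin{proof}
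Write $x=x_k$, $u=x_{k+1}$, $t=t_k$. As before, $f(u)\le f(x)<+\infty$. We first check the metric form of \eqref{eq:key} for $w\in\{x,u\}$ and $y\in\dom f$. It is trivial for $y=u$. Otherwise, put $r=t-d(w,x)$ and $s=d(y,u)$, and take $z$ from \eqref{eq:mconv} with $\lambda=r/(s+r)$.
\begin{itemize}
    \item If $w=x$, then $r=t$ and $d(x,z)\le\lambda(t+s)=t$.
    \item If $w=u$, then $d(x,z)\le(t-r)+\lambda s\le t$.
\end{itemize}
In both cases $f(u)\le f(z)\le(1-\lambda)f(w)+\lambda f(y)$, which rearranges to \eqref{eq:key}. The proofs of (i)--(iii) use only these two choices of $w$, so they apply unchanged.

For (iv), the case $w=x$ says that $t\,\sigma(u)\le f(x)-f(u)$. The definition of $\sigma(x)$, together with $d(x,u)\le t$, gives $f(x)-f(u)\le t\,\sigma(x)$. These two bounds replace \eqref{eq:sandwich}, and the sum telescopes as before.
\end{proof}

\end{document}
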